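# The Incidence Property of a Minisum Annulus: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem is to place an annulus of given width and variable radius in the Euclidean plane so that the positively weighted sum of its distances to $n\ge 2$ distinct demand points is smallest. Alkhalifa showed that, if the width is at most the least width needed to cover all the points, the boundary of every optimal annulus contains two of them. We give a shorter, self-contained proof, which includes radius zero and infinite radius (strips). The annulus is moved slightly in a random direction while one boundary point is held fixed, and the triangle inequality shows that the cost falls on average. No derivatives are taken.

## Résumé

On place dans le plan euclidien un anneau de largeur donnée et de rayon variable, en minimisant la somme de ses distances à $n\ge2$ points distincts de poids positifs. Si cette largeur ne dépasse pas la largeur minimale de couverture, le bord de tout anneau optimal contient deux des points. Nous redémontrons ce théorème d'Alkhalifa par un calcul de moyenne et l'inégalité triangulaire.

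## 1 Introduction

### 1.1 Introducing the Minisum Annulus Problem

In the classical location problem of Fermat and Weber, the new facility is a point, and the sum of its weighted distances to the demand points is minimized. The facility may also be a line (see Schöbel [9]) or a circle. Brimberg *et al.* [4] study the minisum circle of variable radius and show that an optimal circle can be found through two demand points. Higher-dimensional versions are treated by Nievergelt [7] and Körner [6].

The **partial coverage distance** of Brimberg *et al.* [3] charges nothing to a demand point near the facility, and charges any other point for its distance to the covered region. Under this distance a line becomes a **strip**, studied by Brimberg *et al.* [5]. A circle becomes an **annulus**, studied in the thesis of Alkhalifa [1] and later by Alkhalifa and Brimberg [2].

### 1.2 The Incidence Property for an Annulus

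The main theorem of [1], Theorem 2.1, is the **incidence property**. When the given width does not exceed the least covering width, every optimal annulus has at least two demand points on its boundary. This confines the centre to bisectors and hyperbolas, and the exact algorithm of [1] rests on it.

The proof in [1] adapts the circle argument of [4], and it is the simplest earlier proof known to us. A lemma with three cases first brings one demand point onto the boundary. The radius is then adjusted to keep that point there as the centre varies, and the two second partial derivatives of the objective are shown to have a negative sum. A centre at a demand point needs a further argument, since the objective is not differentiable there. Radius zero needs another lemma. Strips are referred to [5], and the case of full coverage to Rivlin [8].

We keep the idea from [1, 4] of holding a boundary point fixed. We replace the second derivatives by an average over a small circle, which is the familiar mean value counterpart of the Laplacian. Our contribution is the observation that the sign of this average follows from one triangle inequality, wherever the centre lies. For strips we use the standard device of turning a line about one of its points (see [9]). No result from the literature is assumed. Our comparison is with the text of [1]; we have not consulted the full texts of [2, 4, 6, 7].

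### 1.3 Overview

Section 2 sets out the model and proves the theorem from a single lemma. Section 3 compares the two proofs and mentions problems that the method leaves open.

## 2 The Minisum Annulus of Variable Radius and Given Width

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbb E$ for a mean value.

a) *Parameters*

Let

- $D_1,\dots,D_n$ be distinct demand points in the plane, with $n\ge2$,
- $w_i>0$ be the weight of $D_i$, and
- $t\ge0$ be the given width.

b) *Decision Variables*

The facility is a set $A=\{Y: 0\le s(Y)\le t\}$, where

- $s(Y)=|Y-X|-r$ for the annulus with centre $X$ and inner radius $r\ge0$, or
- $s(Y)=u\cdot Y-c$, with $|u|=1$ and $c$ real, for a strip.

As in [1], a strip counts as an annulus with $r=\infty$. The boundary of $A$ consists of the points where $s=0$ or $s=t$.

c) *Objective Function*

The uncovered demand points are indexed by $J^-=\{i:s(D_i)<0\}$ and $J^+=\{i:s(D_i)>t\}$. We minimize

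$$f(A)=\sum_{i\in J^+}w_i\,\big(s(D_i)-t\big)-\sum_{i\in J^-}w_i\,s(D_i).\tag{2.1}$$

### 2.2 Properties

Let $t'$ be the infimum of the widths of annuli that cover all demand points. Admitting strips does not change $t'$, since $|Y+\lambda u|-\lambda\to u\cdot Y$ as $\lambda\to\infty$. If $t>t'$, some annulus covers all demand points with none on its boundary. We therefore assume $t\le t'$, as in [1].

**Lemma 2.1.** *Let $z$ be uniformly distributed on the circle $|z|=\varepsilon>0$. Then $\mathbb E\,(|Y-z|-|Y|)=m(|Y|)$, where $m$ is a strictly decreasing function on $[0,\infty)$.*

*Proof.* By rotational symmetry, the mean depends only on $|Y|$. Take $Y_1,Y_2$ on one ray from the origin with $|Y_1|<|Y_2|$. The triangle inequality gives

$$|Y_2-z|\le|Y_1-z|+|Y_2|-|Y_1|,$$

strictly except at the two positions of $z$ on the line through $Y_1$ and $Y_2$. Taking means gives $m(|Y_2|)<m(|Y_1|)$. □

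**Theorem 2.1** (Alkhalifa [1]). *If $t\le t'$, the boundary of every optimal annulus, with $0\le r\le\infty$, contains at least two demand points.*

*Proof.* Let $A$ be optimal. If $f(A)=0$, all the values $s(D_i)$ lie in $[0,t]$. The smallest is $0$ and the largest is $t$, since otherwise an annulus of width less than $t\le t'$ would cover all demand points. This gives two boundary demand points if $t>0$, and $n$ of them if $t=0$.

Now let $f(A)>0$, so that $J^+\cup J^-\neq\emptyset$, and suppose that at most one demand point is on the boundary. Let $P$ be that point, or any boundary point if there is none.

Consider another annulus $\tilde A$ of width $t$, given by $\tilde s=s+\Delta$ with $\Delta(P)=0$. If $\Delta$ is small enough at the demand points, then $P$ stays on the boundary and no other demand point reaches it. Hence

$$f(\tilde A)-f(A)=\sum_{i\in J^+}w_i\,\Delta(D_i)-\sum_{i\in J^-}w_i\,\Delta(D_i).\tag{2.2}$$

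It is enough to choose $\tilde A$ at random in such a way that

$$\mathbb E\,\Delta(Y)\ \text{ has the sign opposite to that of }\ s(Y)-s(P).\tag{2.3}$$

Indeed, $s(D_i)>s(P)$ for $i\in J^+$ and $s(D_i)<s(P)$ for $i\in J^-$. So (2.3) makes the mean of (2.2) negative, and some $\tilde A$ is better than $A$, a contradiction. Fix a small $\varepsilon>0$.

(i) **$r$ is finite.** Put the origin at the centre, and assume first that $r>0$. Move the centre to the random point $z$ of Lemma 2.1, and change the radius to $r+|P-z|-|P|$, which is positive for $\varepsilon<r$. Then

$$\Delta(Y)=\big(|Y-z|-|Y|\big)-\big(|P-z|-|P|\big).$$

Thus $\Delta(P)=0$, $|\Delta|\le2\varepsilon$, and $\mathbb E\,\Delta(Y)=m(|Y|)-m(|P|)$. Since $s(Y)-s(P)=|Y|-|P|$, Lemma 2.1 gives (2.3).

If $r=0$, make the same move with $P$ chosen to be the centre. The new radius is $\varepsilon$, and $-2\varepsilon\le\Delta\le0$. A demand point other than $P$ on the outer circle therefore stays covered, so (2.2) still holds.

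(ii) **$A$ is a strip.** Put the origin at $P$, so that $s(Y)=u\cdot Y+s(P)$. Turn the strip about $P$ through the angle $\varepsilon$ or $-\varepsilon$, with equal probability. Its new normal $\tilde u$ has mean $(\cos\varepsilon)\,u$, and $\Delta(Y)=(\tilde u-u)\cdot Y$. Thus $\Delta(P)=0$, $|\Delta(Y)|\le\varepsilon|Y|$, and

$$\mathbb E\,\Delta(Y)=-(1-\cos\varepsilon)\big(s(Y)-s(P)\big),$$

which gives (2.3). □

**Note.** *The better annulus is arbitrarily close to $A$, so the conclusion holds at every local minimum with $f(A)>0$. Also, an annulus of finite radius is compared only with annuli of finite radius, so the theorem remains true if strips are excluded from the problem.*

**Note.** *The proof applies to spherical shells and slabs in $\Re^k$ for every $k\ge2$. Take $z$ uniform on the sphere $|z|=\varepsilon$, and turn $u$ within any plane containing it.*

Example 2.1 of [1] presents an optimal annulus with exactly two demand points on its boundary, so the number two cannot be raised.

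## 3 Conclusions

### 3.1 Summary

For a Euclidean annulus of variable radius and given width $t\le t'$, the incidence property follows from the triangle inequality and an average. Three features shorten the argument of [1].

- The fixed point $P$ need not be a demand point. This removes the preliminary lemma that brings a demand point onto the boundary.
- Lemma 2.1 is an exact inequality that is valid at $Y=0$. This removes the second derivatives, together with the separate case of a centre at a demand point.
- Condition (2.3) treats the two boundary circles alike, and it also handles radius zero and strips. Full coverage takes three sentences, so neither [5] nor [8] is needed.

The link between the two proofs is the expansion $m(\rho)=\varepsilon^2/(4\rho)+O(\varepsilon^4)$ for fixed $\rho>0$. The derivative computation in [1] finds this leading term, while Lemma 2.1 shows that $m$ itself is decreasing.

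### 3.2 Future Work

The proof uses the rotational symmetry of the Euclidean norm and the freedom to change the radius. It therefore does not apply as it stands to general norms, or to the fixed radius model of [1, Chapter 4]. One may ask which other norms admit a distribution of small moves satisfying (2.3).

## Bibliography

[1] L. Alkhalifa. *Locating a Minisum Annulus: Partial Coverage Distance Models*. M.Sc. thesis, Royal Military College of Canada, 2014.

[2] L. Alkhalifa and J. Brimberg. Locating a minisum annulus: a new partial coverage distance model. *TOP*, 25, 2017.

[3] J. Brimberg, H. Juel, M.-C. Körner, and A. Schöbel. On models for continuous facility location with partial coverage. *Journal of the Operational Research Society*, 66:33–43, 2015.

[4] J. Brimberg, H. Juel, and A. Schöbel. Locating a minisum circle in the plane. *Discrete Applied Mathematics*, 157(5):901–912, 2009.

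[5] J. Brimberg, R. Schieweck, and A. Schöbel. Locating a median line with partial coverage distance. *Journal of Global Optimization*, 62(2):371–389, 2015.

[6] M.-C. Körner. *Minisum Hyperspheres*. Springer, 2011.

[7] Y. Nievergelt. Median spheres: theory, algorithms, applications. *Numerische Mathematik*, 114:573–606, 2010.

[8] T.J. Rivlin. Approximation by circles. *Computing*, 21(2):93–104, 1979.

[9] A. Schöbel. *Locating Lines and Hyperplanes: Theory and Algorithms*. Kluwer, 1999.
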